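# Learning Disconnected Manifolds: no free lunch from one change of measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator with Gaussian input cannot cover several separated modes without placing samples between them. Tanielian et al. (2020) quantified this in their "no free lunch" theorems, whose proofs rest on the Gaussian isoperimetric inequality. We give a short proof that assumes no isoperimetric, concentration or functional inequality. An integrating factor shows that every latent region is a half-space with respect to a direction that adapts to a Brownian path. Shifting the path in that direction gives the bound on the precision as a likelihood ratio. We recover both the two-mode and the many-mode theorem, the latter without its prefactor $(1+x^2)/x^2$.

## 1. Introduction

A generative adversarial network (GAN) produces data by applying a continuous map to a Gaussian vector. Its output therefore has connected support, even when the target does not (Khayatkhoei et al., 2018). Tanielian et al. (2020) measured the resulting loss. Suppose that the target has $M$ modes at distance at least $D$ from one another, that the generator is $L$-Lipschitz with recall $\bar\beta$, and that it divides the latent space evenly. Their main theorem bounds the precision by

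$$
\bar\alpha\le \frac{1+x^2}{x^2}\,e^{-\varepsilon^2/2}e^{-\varepsilon x},
\qquad \varepsilon=\frac D{2L},\quad x=\Phi^{-1}\Big(1-\frac1{\bar\beta M}\Big), \tag{1}
$$

where $\Phi$ is the standard normal distribution function.

The factor $e^{-\varepsilon^2/2-\varepsilon x}$ is the ratio between the Gaussian densities at $x+\varepsilon$ and at $x$. If the latent cells were half-spaces, (1) would follow by translating each cell along its normal. This suggests a question: *can an arbitrary cell be translated as if it were a half-space?* It can, provided that we reveal the latent vector gradually and choose the direction of translation as we go.

This paper makes the following contributions:

- We construct such a direction explicitly, for any Borel set (Lemma 1).
- We deduce both "no free lunch" theorems by one change of measure. The tools are Itô's formula, martingale convergence and the Cauchy–Schwarz inequality.
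- We obtain (1) without its prefactor, together with versions that do not need the cells to fill the latent space.

## 2. Related work

**Limits of push-forward models.** Tanielian et al. (2020) prove (1) by applying Gaussian isoperimetry to the complement of each cell, adding up the inner boundaries, and using two-sided Gaussian tail estimates. Salmona et al. (2022) apply isoperimetry directly to pre-images to bound the total variation and Kullback–Leibler errors. Issenhuth et al. (2023) study the case $M\le d+1$, where $d$ is the latent dimension, through the multi-bubble theorem of Milman and Neeman (2022). In each of these works, the main geometric step is a cited isoperimetric theorem.

**Proofs of Gaussian isoperimetry.** The inequality is due to Borell (1975) and to Sudakov and Tsirelson (1978), who derived it from isoperimetry on the sphere. The shortest complete routes to (1) that we know go through one of its later proofs.

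- One can prove the functional inequality of Bobkov (1997), by tensorization, by a semigroup (Bakry and Ledoux, 1996) or by a submartingale (Capitaine et al., 1997; Barthe and Maurey, 2000). One then approximates indicators to bound the perimeter, and integrates that bound over the radius of enlargement.
- Eldan (2015) proves a noise stability inequality using a bound on centroids, a time change and a coupling. A small-noise limit gives the perimeter bound, which must again be integrated.
- Borell (2003) and van Handel (2018) prove Ehrhard's inequality, respectively by a maximum principle and by a stochastic game. One then passes from functions to sets and takes a limit of large balls.

Our argument treats the given set at the given radius. It needs no functional inequality, gradient estimate, approximation of sets or notion of perimeter.

**Origin of the ingredients.** Our starting point, the martingale of conditional probabilities, is the one studied by Eldan (2015). The equation satisfied by its image under $\Phi^{-1}$ is that of Borell (2003). The closest work is van Handel (2018), where our integrating factor appears as the discount factor of the game. The change of measure is that of Girsanov (1960), and Eldan and Lee (2018) use related perturbations by adapted drifts. We add one observation, which we have not seen elsewhere: for an indicator function, the discounted gradient has energy exactly one on almost every path, so it can serve as a unit normal.

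## 3. Our approach

We first fix the model, then state the two theorems, and finally describe the construction behind them. Complete proofs are in the appendices.

### 3.1. Notations

We write $\varphi=\Phi'$, and $S_\mu$ for the support of a measure $\mu$. For $A\subseteq\mathbb R^d$, let $A^\varepsilon=\{z:\operatorname{dist}(z,A)\le\varepsilon\}$. The assumptions are those of Tanielian et al. (2020).

**Assumption 1.** The latent law is the standard Gaussian measure $\gamma$ on $\mathbb R^d$.

**Assumption 2.** The generator $G_\theta$ is $L$-Lipschitz. We denote by $\mu_\theta$ the image of $\gamma$ under $G_\theta$.

**Assumption 3.** The support of the target $\mu_\star$ is a union of closed sets $S_1,\dots,S_M$, each of mass $1/M$, at mutual distance at least $D>0$.

Throughout, $\varepsilon=D/(2L)$ and $A_m=G_\theta^{-1}(S_m)$. These pre-images are at mutual distance at least $2\varepsilon$. Their open neighborhoods

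$$C_m=\{z:\operatorname{dist}(z,A_m)<\varepsilon\}$$

are therefore pairwise disjoint.

### 3.2. Precision and recall

As in Tanielian et al. (2020), we use the maximal precision and recall of Sajjadi et al. (2018), in the form

$$
\bar\alpha=\mu_\theta(S_{\mu_\star})=\sum_{m=1}^M\gamma(A_m),
\qquad
\bar\beta=\mu_\star(S_{\mu_\theta}).
$$

### 3.3. Learning disconnected manifolds

The first statement contains Theorem 2 of Tanielian et al. (2020). It is proved in Appendix C.

**Theorem 1** (Two modes). *Under Assumptions 1–3 with $M=2$, suppose that $\mu_\theta(S_1)=\mu_\theta(S_2)$. Then $\bar\alpha\le2\Phi(-\varepsilon)$, and*

$$
\bar\alpha+\frac{D}{\sqrt{2\pi}L}\,e^{-\Phi^{-1}(\bar\alpha/2)^2/2}\le1. \tag{2}
$$

*If $\bar\alpha\ge3/4$, then also $\bar\alpha\le1-\sqrt{2/\pi}\,W(\varepsilon^2)$, where $W$ is the Lambert function.*

The second statement contains their Theorem 3. It is proved in Appendix D.

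**Theorem 2** (Many modes). *Under Assumptions 1–3, suppose that $K$ of the sets $A_m^\varepsilon$ partition $\mathbb R^d$, up to null sets, into cells of equal Gaussian measure. If $\bar\beta>1/M$, then*

$$
\bar\alpha\le e^{-\varepsilon^2/2}e^{-\varepsilon x},
\qquad x=\Phi^{-1}\Big(1-\frac1{\bar\beta M}\Big). \tag{3}
$$

We allow any $K$ because the original statement uses all $M$ modes, while its proof uses only the covered ones. Since $(1+x^2)/x^2>1$, (3) implies (1). Since $\Phi^{-1}(1-1/n)=\sqrt{2\log n}+o(1)$, it also gives the original rate: for fixed $\varepsilon$ and $\bar\beta$,

$$
\bar\alpha\le(1+o(1))\,e^{-\varepsilon^2/2}e^{-\varepsilon\sqrt{2\log(\bar\beta M)}}
\qquad\text{as } M\to\infty .
$$

### 3.4. Every cell is an adapted half-space

We realize the latent vector as the endpoint $B_1$ of a standard Brownian motion in $\mathbb R^d$, with its usual filtration $(\mathcal F_t)$. For a unit vector $n$, membership of $B_1$ in the half-space $\{z:n\cdot z\ge x\}$ reads $\int_0^1n\cdot dB_t\ge x$. Every set of the same measure has a description of this form.

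**Lemma 1.** *Let $C\subseteq\mathbb R^d$ be a Borel set with $\gamma(C)=\Phi(-x)$, $x\in\mathbb R$. There is a continuous adapted process $(h_t)_{0\le t<1}$ in $\mathbb R^d$ such that, almost surely,*

$$\int_0^1\|h_t\|^2dt=1,$$

*and $N=\int_0^1h_t\cdot dB_t$ satisfies $N\ge x$ if $B_1\in C$ and $N\le x$ otherwise.*

Now add the drift $\varepsilon h$ to the Brownian motion. The endpoint moves by at most $\varepsilon$, and the likelihood ratio is $e^{-\varepsilon N-\varepsilon^2/2}$. On $\{B_1\in C\}$, this ratio is at most $e^{-\varepsilon x-\varepsilon^2/2}$. This leads to the following estimate.

**Proposition 1.** *Let $A,C\subseteq\mathbb R^d$ be Borel sets and let $\varepsilon>0$. Suppose that $C$ contains every point at distance less than $\varepsilon$ from $A$, and that $\gamma(C)=\Phi(-x)$, $x\in\mathbb R$. Then*

$$
\gamma(A)\le\Phi(-x-\varepsilon)\le e^{-\varepsilon^2/2}e^{-\varepsilon x}\,\gamma(C).
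$$

The first inequality is the classical Gaussian isoperimetric inequality, so only its proof is our contribution. Lemma 1 and Proposition 1 are proved in Appendices A and B. Theorem 2 follows by summing over the cells.

## 4. Conclusion

The exponential factor in the "no free lunch" theorem is the likelihood ratio of a shift of length at most $D/(2L)$. Once the direction of the shift may depend on the past of a Brownian path, the computation for half-spaces applies to every latent cell, whatever its shape and dimension.

## A. Proof of Lemma 1

For $t<1$, let

$$
p_t=\mathbb P(B_1\in C\mid\mathcal F_t)=u(t,B_t),
\qquad
u(t,z)=\int\mathbf 1_C\big(z+\sqrt{1-t}\,y\big)\,\gamma(dy).
$$

The function $u$ is a convolution with the heat kernel, so it is smooth and satisfies $\partial_tu+\frac12\Delta u=0$. Hence $dp_t=\nabla u(t,B_t)\cdot dB_t$. Moreover $0<u<1$, because $C$ and its complement both have positive measure.

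Put $Y_t=\Phi^{-1}(p_t)$ and $v_t=\nabla u(t,B_t)/\varphi(Y_t)$. The first two derivatives of $\Phi^{-1}$ at $\Phi(y)$ are $1/\varphi(y)$ and $y/\varphi(y)^2$. Itô's formula thus gives

$$
dY_t=v_t\cdot dB_t+\tfrac12\|v_t\|^2\,Y_t\,dt,\qquad Y_0=-x.
$$

We remove the drift with an integrating factor. Define

$$
R_t=\exp\Big(-\frac12\int_0^t\|v_s\|^2ds\Big),\qquad h_t=R_tv_t .
$$

All these processes are adapted and continuous on $[0,1)$. We have $d(R_tY_t)=h_t\cdot dB_t$ and $d(R_t^2)=-\|h_t\|^2dt$, that is,

$$
R_tY_t=-x+\int_0^th_s\cdot dB_s,
\qquad
\int_0^t\|h_s\|^2ds=1-R_t^2. \tag{4}
$$

Now let $t\uparrow1$. All limits below hold almost surely. By the second identity in (4), the stochastic integral is a martingale bounded in $L^2$. So $R_tY_t$ converges to the finite limit $N-x$.

On the other hand, $B_1=\lim_{t\uparrow1}B_t$ is measurable with respect to $\sigma(\bigcup_{t<1}\mathcal F_t)$, so martingale convergence gives $p_t\to\mathbf 1_C(B_1)$. Thus $Y_t\to+\infty$ if $B_1\in C$, and $Y_t\to-\infty$ otherwise. As $R_t>0$, we get $N-x\ge0$ in the first case and $N-x\le0$ in the second.

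In both cases $R_t=(R_tY_t)/Y_t\to0$, so (4) gives $\int_0^1\|h_t\|^2dt=1$. ∎

## B. Proof of Proposition 1

We use a standard identity. If $g$ is progressively measurable and $\int_0^1\|g_t\|^2dt\le c$ for a constant $c$, then

$$
\mathbb E\,\mathcal E_1(g)=1,
\qquad\text{where}\quad
\mathcal E_t(g)=\exp\Big(\int_0^tg_s\cdot dB_s-\frac12\int_0^t\|g_s\|^2ds\Big).
$$

Indeed, by Itô's formula such exponentials are positive local martingales, so their mean at any stopping time $\tau\le1$ is at most $1$. The bound $\mathcal E_\tau(g)^2\le e^c\mathcal E_\tau(2g)$ then gives uniform integrability, so $\mathcal E(g)$ is a martingale.

Take $h$ and $N$ from Lemma 1, and set $H=\int_0^1h_t\,dt$. By Cauchy–Schwarz, $\|H\|\le1$. For $\xi\in\mathbb R^d$ and $r\in\mathbb R$, the identity with $g_t=\xi-rh_t$ reads

$$
\mathbb E\Big[e^{-rN-r^2/2}\;e^{\xi\cdot(B_1+rH)}\Big]=e^{\|\xi\|^2/2}. \tag{5}
$$

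Laplace transforms determine laws, so (5) has two consequences. Taking $\xi=0$ and varying $r$ shows that $N$ is standard normal. Fixing $r$ and varying $\xi$ shows that $B_1+rH$ has law $\gamma$ under the probability measure $e^{-rN-r^2/2}\,d\mathbb P$.

Let $0<r<\varepsilon$. If $B_1+rH\in A$, then $B_1\in C$, and hence $N\ge x$. Therefore

$$
\gamma(A)
=\mathbb E\big[e^{-rN-r^2/2}\,\mathbf 1_A(B_1+rH)\big]
\le\int_x^\infty e^{-rs-r^2/2}\varphi(s)\,ds
=\Phi(-x-r).
$$

Letting $r\uparrow\varepsilon$ proves the first inequality. For the second, take $r=\varepsilon$ in the last integral and use $e^{-\varepsilon s}\le e^{-\varepsilon x}$. ∎

## C. Proof of Theorem 1

The case $\bar\alpha=0$ is trivial, with the convention $\Phi^{-1}(0)=-\infty$. Otherwise, one of the disjoint sets $C_1,C_2$ has measure in $(0,1/2]$. Proposition 1 applied to this set gives $\bar\alpha/2\le\Phi(-\varepsilon)$.

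Thus $q=-\Phi^{-1}(\bar\alpha/2)$ satisfies $q\ge\varepsilon$, and

$$
1-\bar\alpha=\int_{-q}^q\varphi(s)\,ds\ge2\varepsilon\varphi(q)=\sqrt{2/\pi}\;\varepsilon\,e^{-q^2/2}.
$$

This is (2). If $\bar\alpha\ge3/4$, then $\varepsilon\le q\le\Phi^{-1}(5/8)<1/2$, so $e^{-q^2/2}\ge7/8>\varepsilon$. It follows that

$$1-\bar\alpha\ge\sqrt{2/\pi}\,\varepsilon^2\ge\sqrt{2/\pi}\,W(\varepsilon^2).\qquad∎$$

## D. Proof of Theorem 2

### D.1. Equitable setting

Number the modes so that the cells are $A_1^\varepsilon,\dots,A_K^\varepsilon$. Their union is closed and has full Gaussian measure, so it is all of $\mathbb R^d$. Hence $S_{\mu_\theta}$ lies within distance $L\varepsilon=D/2$ of $S_1\cup\dots\cup S_K$ and meets no other mode. This gives

$$\bar\alpha=\sum_{m\le K}\gamma(A_m),\qquad K\ge\bar\beta M>1.$$

Each cell has measure $1/K=\Phi(-y)$, where $y=\Phi^{-1}(1-1/K)\ge x$. Applying Proposition 1 to the pairs $(A_m,A_m^\varepsilon)$ yields

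$$
\bar\alpha\le\sum_{m\le K}\frac1K\,e^{-\varepsilon^2/2}e^{-\varepsilon y}\le e^{-\varepsilon^2/2}e^{-\varepsilon x}.\qquad∎
$$

### D.2. More general setting

The following remarks are not needed for Theorems 1 and 2. They show what the argument gives without the partition hypothesis.

**Balanced generators.** Suppose that $K\ge2$ modes each receive mass $\bar\alpha/K>0$. One of the corresponding disjoint sets $C_m$ has measure at most $1/K$. Applying Proposition 1 to it gives

$$
\bar\alpha\le K\,\Phi(-y-\varepsilon)\le e^{-\varepsilon^2/2}e^{-\varepsilon y},
\qquad y=\Phi^{-1}(1-1/K).
$$

**Unequal cells.** Suppose only that $\gamma(C_m)\le w$ for all $m$, where $0<w<1$. Let $w^{\complement}=1-\sum_m\gamma(C_m)$ be the uncovered mass. Summing Proposition 1 over the nonempty cells gives

$$
\bar\alpha\le(1-w^{\complement})\,e^{-\varepsilon^2/2}e^{-\varepsilon\Phi^{-1}(1-w)}.
$$

Appendix D.2 of Tanielian et al. (2020) displays a variant in which $w^{\complement}$ is instead subtracted from a bound of the form (1), with $x$ determined by the cell masses. That variant cannot hold in general. Take $d=L=1$, the identity generator, $D=2\varepsilon$, and the two modes $\pm[\frac12+\varepsilon,\infty)$. The cell masses and $w^{\complement}>0$ do not depend on $\varepsilon$, so the subtracted bound becomes negative as $\varepsilon\to\infty$.
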